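\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\nr}{nr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Approximate Matrix Multiplication\\ with the Exact Number of Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many dimensions an oblivious sketch needs in order to multiply two matrices of stable ranks $a$ and $b$ with spectral error $\eps$. The order of the answer, $(a+b)/\eps^2$, is known. We determine its asymptotically exact value. For large stable ranks, the least error attainable by any oblivious sketch with $t$ dimensions is an explicit function $\Phi(a/t,b/t)$, whenever this value is below $2/\sqrt5\approx0.89$. It is attained by a Gaussian matrix of slightly reduced variance, and our upper bound is non-asymptotic and free of the input dimensions. In particular, $(1+o(1))(\sqrt a+\sqrt b)^2/\eps^2$ dimensions suffice, and as $\eps\to0$ not even a nonlinear decoder can improve the leading constant. We apply the result to linear embeddings of two point sets.
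\end{abstract}

\section{Introduction}

Large data matrices are routinely compressed before they are analyzed. A convenient way to do so is to apply a random linear map, drawn without looking at the data. Memory, communication and the cost of later computation all grow with the target dimension of this map, and that dimension must be fixed before the data arrive. One therefore wants to know its value, and not just its order of magnitude.

In this work, we address this question for matrix multiplication in the spectral norm. The algorithm of Sarl\'os~\cite{Sar} replaces $XY$ by $(XG^\top)(GY)$, where $G$ is a random matrix with $t$ rows. Kyrillidis, Vlachos and Zouzias~\cite{KVZ} bounded the required $t$ through the nuclear ranks of $X$ and $Y$. Cohen, Nelson and Woodruff~\cite{CNW} replaced these by the smaller stable ranks, and their bound is optimal up to an unspecified constant factor~\cite{NN}. We remove that factor: \emph{our upper and lower bounds agree up to $1+o(1)$, and the lower bound covers every oblivious sketch.} Table~\ref{tab} compares the results.

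\begin{table}[h]
\centering
\caption{Dimensions for error $\eps\norm X\norm Y$ with constant probability, where $\sr(X)\le a$ and $\sr(Y)\le b$. Terms $o(1)$ refer to fixed $\eps$ and proportionally growing $a,b$.}\label{tab}
\begin{tabular}{lll}\toprule
\textbf{\# of dimensions}&\textbf{Optimality}&\textbf{Reference}\\\midrule
$O((a+b)/\eps^4)$&&\cite{MZ}\\
$O((\nr(X)+\nr(Y)+\log\log(1/\eps))/\eps^2)$&&\cite{KVZ}\\
$O((a+b)/\eps^2)$&up to a constant factor&\cite{CNW,NN}\\
$(1+o(1))(\sqrt a+\sqrt b)^2/\eps^2$&up to $1+O(\eps)$ as $\eps\to0$, any decoder&Theorems~\ref{thm:up}, \ref{thm:low}\\
least $t$ with $\Phi(a/t,b/t)\le\eps-o(1)$&exact threshold for $\eps<2/\sqrt5$&Theorems~\ref{thm:up}, \ref{thm:low}\\\bottomrule
\end{tabular}
\end{table}

The threshold is different from the one suggested by the extreme singular values of a Gaussian matrix. Take $a=b$ and $\eps=1/2$. The usual unbiased Gaussian sketch needs about $19.8a$ dimensions even when $X=Y^\top$ has orthonormal rows. After rescaling, $13.93a$ dimensions suffice for that input. The threshold for general inputs turns out to be about $14.45a$. The reason is that two inputs compete: one in which the row space of $X$ lies inside the column space of $Y$, and one in which these spaces are orthogonal. Our main task is to show that, at the best scaling, no other pair of spectra and no other alignment is harder.

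As an application, we sharpen the additive-error embedding of~\cite{KVZ} and state it for two point sets.

\medskip
\noindent\textbf{Contributions:}
\begin{enumerate}
\item[$(i)$] We prove a dimension-free error bound with an exact leading term for a rescaled Gaussian sketch (Theorem~\ref{thm:up}).
\item[$(ii)$] We prove a matching lower bound for all oblivious sketches, and a lower bound for arbitrary decoders that matches as $\eps\to0$ (Theorem~\ref{thm:low}).
\item[$(iii)$] We derive linear embeddings with an explicit target dimension (Theorem~\ref{thm:emb}).
\end{enumerate}

\section{Related Work}

We discuss only work on spectral error and on sharp constants. The Gaussian sketch of a product is a sample cross-covariance matrix. Its error is known up to constant factors, by Koltchinskii and Lounici~\cite{KL} for $X=Y^\top$ and by Chen and Sanz-Alonso~\cite{CS} in general. The closest sharp result is that of Han~\cite{Han}, who obtains the error $(1+o(1))(2\sqrt{a/t}+a/t)$ for the unbiased Gaussian sketch with $X=Y^\top$. Applying it to a weighted stack of $X$ and $Y^\top$ gives about $4(\sqrt a+\sqrt b)^2/\eps^2$ dimensions for small $\eps$. These papers do not compare the Gaussian sketch with other sketches.

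For least squares and low-rank approximation in the Frobenius norm, Epperly and Webber~\cite{EW} prove that rotation-invariant embeddings are minimax optimal. Our lower bound is in the same spirit, and it starts from the classical device of averaging over rotations. It then uses the leave-one-out resolvent method, as in~\cite{SB}. The bound for arbitrary decoders is a standard Bayesian argument based on Anderson's inequality~\cite{And}.

Sharp norm bounds for Gaussian matrices are governed by free probability~\cite{BBH}. Certifying a norm by one positive definite matrix is the idea of Lehner's formula~\cite{Leh}. Bandeira et al.~\cite{BKN} obtain finite-dimensional versions of that formula from creation and annihilation operators, and Heidary~\cite{Hei} analyzes sparse embeddings with related operators. Lemma~\ref{lem:form} adapts this method to our quadratic matrix. The new parts are the construction of certificates for all inputs at a single scaling, and the resulting minimax value $\Phi$.

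\section{Preliminaries}

We write $\norm A$, $\|A\|_F$ and $\|A\|_\star$ for the spectral, Frobenius and nuclear norms. The stable rank is $\sr(A)=\|A\|_F^2/\norm A^2$, and the nuclear rank is $\nr(A)=\|A\|_\star/\norm A\ge\sr(A)$. The matrix $G\in\RR^{t\times d}$ has entries $g_{ij}/\sqrt t$, where the $g_{ij}$ are independent standard Gaussians.

Let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Given $X\in\RR^{n\times d}$, $Y\in\RR^{d\times m}$ and a standard Gaussian $g\in\RR^d$, let $Z=\diag(Xg,Y^\top g)\in\RR^{(n+m)\times2}$. For square matrices $R$ of order $n+m$ and $K$ of order $2$, define
\[
\cM(R)=\frac1t\EE Z^\top RZ=\frac1t\begin{pmatrix}\tr X^\top R_{11}X&\tr X^\top R_{12}Y^\top\\ \tr YR_{21}X&\tr YR_{22}Y^\top\end{pmatrix},
\qquad \cL(K)=\EE ZKZ^\top .
\]
The map $\cM$ preserves the semidefinite order, and $\tr(\cM(R)K)=\frac1t\tr(R\cL(K))$.

We now define the error function. For $0<\alpha\le\beta$, $s>0$ and $\omega\ge0$, put
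\begin{gather*}
q(s)=(\alpha+s)(\beta+s),\qquad \phi(s)=\sqrt{\frac{q(s)}{s(1+s)}},\qquad \psi=\min_{s>0}\,(1+s)\phi(s),\\
\rho(s,\omega)=\sqrt{s(1+s)}+\sqrt{\omega(\beta+\omega)},\qquad
\ell(s,\omega)=\rho(s,\omega)\left(\sqrt{\frac{1+s}{s}}-\sqrt{\frac{\omega}{\beta+\omega}}\right),
\end{gather*}
and
\begin{equation}\label{eq:Phi}
\Phi(\alpha,\beta)=\inf_{s>0,\ \omega\ge0}\ \max\left\{\frac{\sqrt{q(s+\omega)}}{\rho(s,\omega)},\ \frac{\psi}{\ell(s,\omega)}\right\}.
\end{equation}
At $\omega=0$ the maximum equals $\phi(s)$. Hence $\Phi\le\phi(s)$ for every $s>0$. Note also that $\phi(\sqrt{\alpha\beta})\le\sqrt\alpha+\sqrt\beta\le\psi$. For equal arguments there is a closed form, proved in the appendix.

\begin{lemma}\label{lem:equal}
If $\alpha=\beta<1$, then $\Phi=\psi/(\psi+(1-\sqrt\alpha)^2)$. Here $\psi^2=4s_0(1+s_0)^3$ with $s_0=(\sqrt{1+8\alpha}-1)/4$.
\end{lemma}

\section{Main result}

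The problem is the following.

\medskip
\noindent\textsc{Oblivious Matrix Multiplication Problem:} Draw $S_1,S_2\in\RR^{t\times d}$ from a joint distribution so that, for each fixed $X\in\RR^{n\times d}$ and $Y\in\RR^{d\times m}$ with $\sr(X)\le a$ and $\sr(Y)\le b$, the sketches $\widehat X=XS_1^\top$ and $\widehat Y=S_2Y$ satisfy
\begin{equation}\label{eq:goal}
\PP\left(\|\widehat X\widehat Y-XY\|_2\le\eps\norm X\norm Y\right)\ge1-\delta .
\end{equation}

By transposition we may assume $a\le b$. Our upper bound is as follows.

\begin{theorem}\label{thm:up}
Fix $0<\eps,\delta<1$, $0<\eta\le1$ and $1\le a\le b$, and let $\Delta=56\sqrt{\ln(ea/\delta)/\eta}$. Suppose that either
\begin{enumerate}
\item[$(i)$] $t\ge\big((1+\eta)(\sqrt a+\sqrt b)+\Delta\big)^2/\eps^2$, or
\item[$(ii)$] $\eps\le2/\sqrt5$ and $(1+\eta)\,\Phi(a/t,b/t)+\Delta/\sqrt t<\eps$.
\end{enumerate}
Then there is $c\in(0,1)$, depending only on these parameters, such that $S_1=S_2=\sqrt c\,G$ satisfies~\eqref{eq:goal} for all $n,d,m$ and all $X,Y$ with $\sr(X)\le a$, $\sr(Y)\le b$. In case $(i)$ one can take $c=t/(t+\sqrt{ab})$.
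\end{theorem}

Case $(i)$ also covers the unscaled sketch. There $1/c-1\le\eps^2/4$, so $XG^\top GY$ has error at most $(\eps+\eps^2/2)\norm X\norm Y$. Taking $\eta=1$ thus recovers Theorem~1 of~\cite{KVZ} and the Gaussian case of~\cite{CNW}. The next theorem shows that the leading terms cannot be improved.

\begin{theorem}\label{thm:low}
Fix $0<\eps<1$. Consider a sequence of integers $t\to\infty$, $a\le b$ and $d$, with $a/t\to\alpha>0$, $b/t\to\beta<\infty$ and $d/t\to\infty$. Suppose that, for each member of the sequence, a randomized procedure approximates $XY$ to spectral error $\eps\norm X\norm Y$ with probability at least $2/3$, for every fixed $X\in\RR^{a\times d}$ and $Y\in\RR^{d\times b}$. Let $S_1,S_2\in\RR^{t\times d}$ be random matrices whose joint law does not depend on the input.
\begin{enumerate}
\item[$(i)$] If the output is $(XS_1^\top)(S_2Y)$, then $\eps\ge\Phi(\alpha,\beta)$.
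\item[$(ii)$] If the output is any randomized measurable function of $S_1$, $XS_1^\top$ and all of $Y$, then $\eps\ge w/(1+2w)$, where $w=\sqrt\alpha+\sqrt\beta$.
\end{enumerate}
\end{theorem}

The function $\Phi$ is upper semicontinuous, being an infimum of continuous functions. Taking $\eta=t^{-1/2}$ in Theorem~\ref{thm:up}, we see that $\Phi(\alpha,\beta)$ is exactly the limiting minimax error whenever it is below $2/\sqrt5$. For $\eps<1/2$, part $(ii)$ says that every decoder needs $t\ge(1-2\eps-o(1))^2(\sqrt a+\sqrt b)^2/\eps^2$. The rest of this section proves the two theorems. The lemmas are proved in the appendix.

\paragraph{Certificates.}
For the upper bound, let $\alpha=a/t$ and $\beta=b/t$. Call $(X,Y)$ \emph{admissible} if $\norm X,\norm Y\le1$, $\|X\|_F^2\le a$ and $\|Y\|_F^2\le b$. After normalizing the input, it suffices to bound
\[
H=X(cG^\top G-I)Y
\]
for admissible pairs. Write $\lambda=1/c$. To a point $(h,r)$ with $h,r>0$ and $hr>1$ we attach the numbers
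\begin{equation}\label{eq:coords}
\begin{gathered}
s=hr-1,\qquad \omega=(1-r)(h-\lambda),\qquad Q=h^2-\frac hr=\frac{s(1+s)}{r^2},\\
\zeta=\sqrt{\frac{q(s+\omega)}{Q}},\qquad \tau=\frac{(1-r)^2Q}{q(\omega)} .
\end{gathered}
\end{equation}
We use them only when $\omega\ge0$. Let $\theta_1\ge\theta_2\ge\cdots$ be the singular values of $XY$, and set
\[
F(\tau)=\frac1t\sum_i\frac{\tau\theta_i^2}{1-\tau\theta_i^2}\quad\text{if }\tau\theta_1^2<1,\qquad F(\tau)=\infty\quad\text{otherwise}.
\]
This is a continuous map from $[0,\infty)$ to $[0,\infty]$. We call the point $(h,r)$ a \emph{certificate} for $(X,Y)$ if either $(h,r)=(\lambda,1)$, or $r<1$ and $F(\tau)=\omega$.

A certificate controls the action of $H$ on polynomials of low degree. For vectors $f,f'$ whose entries are polynomials in the $g_{ij}$, let $\ip f{f'}=\EE f^\top f'$ and $\|f\|^2=\ip ff$.

\begin{lemma}\label{lem:form}
Let $\lambda\ge\max\{1,\sqrt\beta\}$ and $1\le N\le t$. Suppose that the admissible pair $(X,Y)$ has a certificate with $\zeta\le1$. Then, for all polynomial vectors $u,v$ of degree at most $N$,
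\[
\ip u{Hv}\le\big(\zeta+14\sqrt{N/t}\big)\|u\|\|v\| .
\]
\end{lemma}

The certificate may depend on the input, but $\lambda$ may not. We will find certificates by interpolating between two points, using the next lemma.

\begin{lemma}\label{lem:path}
If $\lambda>1$ and $0<z\le2/\sqrt5$, then the set $\mathcal S=\{(h,r):h\ge\lambda,\ 0<r<1,\ hr>1,\ \zeta\le z\}$ is path-connected.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Define $z$ by $(1+\eta)z+\Delta/\sqrt t=\eps$. In case $(i)$ we have $\sqrt\alpha+\sqrt\beta\le z<1$, and in case $(ii)$ we have $\Phi<z<2/\sqrt5$.

\emph{Step 1: choosing the scaling.} We find $\lambda>1$ with $\psi\le\lambda z$, and hence $\lambda\ge\sqrt\beta$, such that every admissible pair has a certificate with $\zeta\le z$.

If $\phi(s)\le z$ for some $s>0$, take $\lambda=1+s$. Then $(\lambda,1)$ is a certificate for every pair, with $\zeta=\phi(s)$, and $\psi\le\lambda\phi(s)$. With $s=\sqrt{\alpha\beta}$ this settles case $(i)$.

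It remains to treat case $(ii)$ when $\phi(s)>z$ for all $s$. Choose $(s_1,\omega_1)$ at which both terms of~\eqref{eq:Phi} are at most $z$. Necessarily $\omega_1>0$. Put $\lambda=\ell(s_1,\omega_1)$ and $\rho=\rho(s_1,\omega_1)$. We exhibit two points of $\mathcal S$.

The first has $r=\sqrt{s_1(1+s_1)}/\rho$ and $h=(1+s_1)/r$. Then
\[
1-r=\sqrt{\omega_1(\beta+\omega_1)}\big/\rho,\qquad h-\lambda=\rho\sqrt{\omega_1/(\beta+\omega_1)} .
\]
Thus $s=s_1$, $\omega=\omega_1$, $Q=\rho^2$, $\zeta\le z$ and $\tau=\omega/(\alpha+\omega)$. An admissible pair has $\theta_i\le1$ and $\sum_i\theta_i^2\le a$, so at this point
\[
F(\tau)\le\alpha\tau/(1-\tau)=\omega .
\]

The second has $h=\lambda$ and $r=(1+s_0)/\lambda$, where $s_0$ attains the minimum defining $\psi$. Here $\omega=0$ and
\[
\zeta=r\phi(s_0)=\psi/\lambda\le z<\phi(s_0).
\]
Therefore $r<1$ and $\lambda>1$. At this point $F(\tau)\ge0=\omega$.

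By Lemma~\ref{lem:path}, a path in $\mathcal S$ joins the two points. By continuity, $F(\tau)=\omega$ somewhere on the path, and this gives the certificate.

\emph{Step 2: moments.} Let $L=\ln(ea/\delta)$ and $N=2\lceil L/\eta\rceil$, so that $N\le4L/\eta\le\Delta^2\le t$. Put $\Lambda=z+14\sqrt{N/t}$. By Lemma~\ref{lem:form}, multiplication by $H$ or $H^\top$ increases the norm of a polynomial vector of degree at most $N-2$ by a factor of at most $\Lambda$.

Let $X=\sum_i\xi_iu_iv_i^\top$ be the singular value decomposition. Then $u_i^\top H$ is $\xi_i$ times the error matrix of the pair $(v_i^\top,Y)$, which is admissible because $a\ge1$. Lemma~\ref{lem:form} for that pair gives $\|H^\top u_i\|\le\xi_i\Lambda$. With $N/2$ alternating factors in each product below,
\[
\EE\norm H^N\le\EE\tr(HH^\top)^{N/2}=\sum_i\|\cdots H^\top HH^\top u_i\|^2\le\Lambda^N\sum_i\xi_i^2\le a\Lambda^N .
\]
Markov's inequality yields $\PP(\norm H>(1+\eta)\Lambda)\le a(1+\eta)^{-N}\le ae^{-L}\le\delta$. Finally, $(1+\eta)\Lambda\le(1+\eta)z+\Delta/\sqrt t=\eps$.
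\end{proof}

\paragraph{Two hard inputs.}
From now on $\alpha,\beta$ are the limits in Theorem~\ref{thm:low}. Let $X$ have rows $e_1^\top,\dots,e_a^\top$. The \emph{nested} pair has $Y=[e_1,\dots,e_b]$, and the \emph{orthogonal} pair has $Y=[e_{a+1},\dots,e_{a+b}]$. First, any successful sketch can be replaced on both pairs by one rescaled Gaussian sketch.

\begin{lemma}\label{lem:reduce}
In the setting of Theorem~\ref{thm:low}$(i)$, there are a subsequence and a constant $c>0$ with the following property. For each fixed $\eps'>\eps$, for both pairs, and for a standard Gaussian $\Gamma\in\RR^{k\times d}$ with $k\in\{t,t+1\}$,
\[
\PP\left(\norm{X\left(\tfrac ct\Gamma^\top\Gamma-I\right)Y}>\eps'\right)\le e^{-\Omega(\sqrt t)} .
\]
\end{lemma}

Second, the success of this Gaussian sketch forces the equations used in Step~1 to have solutions.

\begin{lemma}\label{lem:cavity}
Let $c=1/\lambda$ be as in Lemma~\ref{lem:reduce}, and let $z>\eps$. For each of the two pairs there are $h,r>0$ with $hr>1$ whose numbers~\eqref{eq:coords} satisfy $\omega\ge0$ and $\zeta=z$. For the orthogonal pair $h=\lambda$, and for the nested pair $\tau=\omega/(\alpha+\omega)$.
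\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
$(i)$ Fix $z>\eps$. It suffices to show $z\ge\Phi$. The point of the orthogonal pair gives $z=(1+s)\phi(s)/\lambda\ge\psi/\lambda$.

Now take the point of the nested pair. If $r\ge1$, then $z\ge\phi(s)\ge\Phi$. If $r<1$, then $\tau>0$, so $\omega>0$. Moreover,
\[
(1-r)^2Q=\omega(\beta+\omega),\qquad r^2Q=s(1+s).
\]
Adding square roots gives $\sqrt Q=\rho(s,\omega)$. Hence $z=\sqrt{q(s+\omega)}/\rho(s,\omega)$ and $\lambda=(1+s)/r-\omega/(1-r)=\ell(s,\omega)$. Both terms of~\eqref{eq:Phi} are at most $z$, so again $z\ge\Phi$.

$(ii)$ Condition on $S_1$ and on the randomness of the decoder. We may assume that $S_1$ has orthonormal rows, because enlarging its row space only adds information. Let $\vartheta=1/(w(1+w))$. Draw $U\in\RR^{d\times b}$ and $V\in\RR^{d\times a}$ with $\mathcal N(0,1/d)$ entries, and $B\in\RR^{a\times b}$ with $\mathcal N(0,\vartheta/t)$ entries, all independent. Set $Y=U$ and $X=BU^\top+V^\top$. By fact (F1) of the appendix, in probability,
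\[
\norm Y\to1,\qquad \norm X^2\to1+\vartheta w^2,\qquad \norm{XY-B}\to0 .
\]
The decoder sees $U$ and $\sqrt d\,XS_1^\top=B\Gamma_1+\Gamma_2$, where $\Gamma_1=\sqrt d\,U^\top S_1^\top$ and $\Gamma_2=\sqrt d\,V^\top S_1^\top$ are independent standard Gaussian matrices. Given these data, the rows of $B$ are independent Gaussians with covariance $\Sigma=(tI/\vartheta+\Gamma_1\Gamma_1^\top)^{-1}$. With probability tending to one, $\Sigma^{-1}\preceq t(1/\vartheta+(1+w)^2)I$.

By Anderson's inequality (F4), the spectral distance from $B$ to the output is stochastically at least $\|\Gamma_3\Sigma^{1/2}\|_2$, where $\Gamma_3\in\RR^{a\times b}$ is an independent standard Gaussian matrix. Since $\norm{\Gamma_3}/\sqrt t\to w$, success with probability $2/3$ requires
\[
\eps^2\ge\frac{w^2}{(1+\vartheta w^2)\,(1/\vartheta+(1+w)^2)}=\frac{w^2}{(1+2w)^2}.\qedhere
\]
\end{proof}

\section{Application to low-dimensional embedding of two point sets}

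We apply Theorem~\ref{thm:up} to the following task.

\medskip
\noindent\textsc{Problem:} \emph{Two point sets $\{x_i\}$ and $\{y_k\}$ in $\RR^d$, such as queries and a database, form the rows of matrices $A$ and $B$. Find one linear map into few dimensions that preserves the inner products between their difference vectors.}

\begin{theorem}\label{thm:emb}
Let $\sr(A)\le a$ and $\sr(B)\le b$. Take $t$ and $c$ as in Theorem~\ref{thm:up}, and let $S=\sqrt c\,G$. With probability at least $1-\delta$, simultaneously for all $i,j,k,l$,
\[
\left|(x_i-x_j)^\top S^\top S(y_k-y_l)-(x_i-x_j)^\top(y_k-y_l)\right|\le2\eps\norm A\norm B .
\]
\end{theorem}

The procedure has three steps. Bound the two stable ranks by $a\le b$. Take the least $t$ allowed by Theorem~\ref{thm:up}$(i)$. Draw the entries of $S$ independently from $\mathcal N(0,1/(t+\sqrt{ab}))$. For $A=B$ this gives the distance guarantee of~\cite[Theorem~2]{KVZ} in $(4+o(1))\sr(A)/\eps^2$ dimensions, for fixed $\delta$ and growing stable rank. This agrees with~\cite{Han} as $\eps\to0$. For $a\ll b$, already $(1+o(1))b/\eps^2$ dimensions suffice.

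\begin{proof}
The expression inside the absolute value equals $(e_i-e_j)^\top A(S^\top S-I)B^\top(e_k-e_l)$. The two outer vectors have length at most $\sqrt2$. Apply Theorem~\ref{thm:up} with $X=A$ and $Y=B^\top$.
\end{proof}

\section{Conclusions}

We determined the limiting minimax error of oblivious matrix multiplication whenever it is below $2/\sqrt5$. A rescaled Gaussian matrix is optimal, and a nested and an orthogonal input together determine the error.

Three questions remain. For $\eps>2/\sqrt5$ the lower bound $\Phi$ still holds, but we have not shown that it is attained. The lower-order term $\Delta$, which carries the dependence on $\delta$, is not optimized. For nonlinear decoders, our bounds on $t$ match only up to a factor $1+O(\eps)$.

\appendix
\section*{Appendix}

The lower bounds use four standard facts. Here $c_0>0$ is an absolute constant and $x>0$.
\begin{enumerate}
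\item[(F1)] The singular values of a standard Gaussian $k\times l$ matrix, $k\ge l$, lie within $\sqrt l+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$~\cite{DS}. If $k,l\to\infty$ proportionally, its norm divided by $\sqrt k+\sqrt l$ tends to $1$ in probability~\cite{Gem}.
\item[(F2)] For a standard Gaussian vector $g$ and a fixed matrix $B$, we have $\PP(|g^\top Bg-\tr B|>x)\le2\exp(-c_0\min\{x^2/\|B\|_F^2,\ x/\norm B\})$~\cite{RV}.
\item[(F3)] If $f$ is $L$-Lipschitz on $SO(d)$ in the Frobenius norm, then under Haar measure $\PP(|f-\EE f|\ge x)\le2e^{-c_0dx^2/L^2}$~\cite{Mec}.
\item[(F4)] For a centered Gaussian vector $g$, a symmetric convex set $\mathcal K$ and a fixed vector $v$, we have $\PP(g+v\in\mathcal K)\le\PP(g\in\mathcal K)$~\cite{And}.
\end{enumerate}

\subsection*{Proof of Lemma~\ref{lem:equal}}

The minimizer of $(\alpha+s)^2(1+s)/s$ solves $2s^2+s=\alpha$, which gives the formula for $\psi$. Put
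\[
p=\sqrt{\frac s{1+s}}\in(0,1),\qquad p'=\sqrt{\frac\omega{\alpha+\omega}}\in[0,1),\qquad k=\frac{p(1+p')}{1+p}.
\]
Then $\rho=p/(1-p^2)+\alpha p'/(1-p'^2)$ and $\ell=\rho\,(1/p-p')$. The first term $z_1=(\alpha+s+\omega)/\rho$ of~\eqref{eq:Phi} satisfies
\[
\ell\,(1-z_1)=\Big(\frac1p-p'\Big)\Big(\frac p{1+p}-\frac\alpha{1+p'}\Big)=1+\alpha-k-\frac\alpha k\le(1-\sqrt\alpha)^2,
\]
with equality when $k=\sqrt\alpha$. The function $\max\{1-(1-\sqrt\alpha)^2/\ell,\ \psi/\ell\}$ is least at $\ell^*=\psi+(1-\sqrt\alpha)^2$, so $\Phi\ge\psi/\ell^*$.

For equality, let $p'$ run over $[\sqrt\alpha,1)$ and set $p=\sqrt\alpha/(1+p'-\sqrt\alpha)$. Then $k=\sqrt\alpha$, and $\ell$ moves continuously from $1+\alpha$ to $\infty$. Since $\psi\ge2\sqrt\alpha$, it takes the value $\ell^*$. \qed

\subsection*{Proof of Lemma~\ref{lem:form}}

Let $\nu=N/t\le1$ and assume $\|u\|=\|v\|=1$. Write $A[f]=\ip f{Af}$. A $2\times2$ matrix acts on a pair of polynomial vectors by taking linear combinations.

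\emph{Step 1: splitting $G$.} Let $\partial_{ij}=\partial/\partial g_{ij}$. Its adjoint is $\partial_{ij}^*=g_{ij}-\partial_{ij}$. For scalar polynomials $f,f'$ and index pairs $\iota,\iota'$, the commutation relation gives
\[
\ip{\partial_\iota^*f}{\partial_{\iota'}^*f'}=\mathbf 1_{\iota=\iota'}\ip f{f'}+\ip{\partial_{\iota'}f}{\partial_\iota f'} .
\]
The Hermite expansion gives $\sum_\iota\|\partial_\iota f\|^2\le N\|f\|^2$ when $\deg f\le N$. Multiplication by $G$ equals $C+D$, where
\[
(Cp)_i=t^{-1/2}\sum_j\partial_{ij}^*p_j,\qquad (Dp)_i=t^{-1/2}\sum_j\partial_{ij}p_j .
\]
For polynomial vectors of degree at most $N$ and a constant matrix $B\in\RR^{d\times d}$, Cauchy--Schwarz now yields
\begin{align}
\big|\ip{Cp}{Cp'}-\ip p{p'}\big|&=\frac1t\Big|\sum_{i,j,l}\ip{\partial_{il}p_j}{\partial_{ij}p'_l}\Big|\le\nu\|p\|\|p'\|,\label{eq:C}\\
\Big|\ip{D^*f}{BD^*f'}-\frac{\tr B}t\ip f{f'}\Big|&=\frac1t\Big|\sum_{i,k,j,l}B_{jl}\ip{\partial_{kl}f_i}{\partial_{ij}f'_k}\Big|\le\nu\norm B\|f\|\|f'\|.\label{eq:D}
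\end{align}
Put $p_1=X^\top u$ and $p_2=Yv$, and form the pairs
\[
\mathbf w=(u,v),\qquad \mathbf p=(Cp_1,Cp_2),\qquad \mathbf d=(Dp_1,Dp_2),\qquad \mathbf g=\mathbf p+\mathbf d .
\]
Then
\begin{equation}\label{eq:form}
2\ip u{Hv}=cJ[\mathbf g]-2\ip{p_1}{p_2}.
\end{equation}
By~\eqref{eq:C}, $\|Cp_2\|\le\sqrt2$. For $f=Dp_2$, inequality~\eqref{eq:D} with $B=YY^\top$ gives $\|f\|^2=\ip{Y^\top D^*f}v\le\sqrt{\beta+\nu}\,\|f\|$. Since $c\le1$ and $c^2\beta\le1$, we get $c\|Dp_2\|\le\sqrt2$. The same bounds hold for $p_1$, so $c\|\mathbf g\|\le4$.

\emph{Step 2: the matrices of the certificate.} Define a symmetric $2\times2$ matrix $M$ by
\[
M_{11}=(\alpha+s+\omega)/\zeta,\qquad M_{22}=(\beta+s+\omega)/\zeta,\qquad M_{12}=\lambda-h .
\]
Let $x=(\alpha+\omega)/M_{11}$ and $y=(\beta+\omega)/M_{22}$. Since $M_{11}M_{22}=Q=h^2-h/r$,
\begin{equation}\label{eq:K}
K:=(\lambda J-M)^{-1}=\begin{pmatrix}s/M_{11}&r\\ r&s/M_{22}\end{pmatrix}.
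\end{equation}
The diagonal entries of $K$ are $\zeta-x$ and $\zeta-y$, and all its entries lie in $[0,1]$. With $P=XY$, let
\[
T=\begin{pmatrix}xI&(1-r)P\\(1-r)P^\top&yI\end{pmatrix}.
\]
We have $(1-r)^2/(xy)=\tau$ and $\tau\theta_1^2<1$, so $T\succ0$. By~\eqref{eq:C},
\begin{equation}\label{eq:sum}
K[\mathbf p]+T[\mathbf w]\le2\zeta+2\ip{p_1}{p_2}+4\nu .
\end{equation}

We claim that $\cM(T^{-1})\preceq M$. The top two blocks of $T^{-1}$ are
\[
x^{-1}(I-\tau PP^\top)^{-1}\qquad\text{and}\qquad-\frac{1-r}{xy}(I-\tau PP^\top)^{-1}P .
\]
Both kinds of certificate satisfy $F(\tau)=\omega$. From $\|X\|_F^2\le a$ and $XX^\top\preceq I$ we get $\cM(T^{-1})_{11}\le(\alpha+F(\tau))/x=M_{11}$. Likewise $\cM(T^{-1})_{22}\le M_{22}$. The off-diagonal entry is $-F(\tau)/(1-r)=\lambda-h$ if $r<1$, and it is $0=\lambda-h$ if $r=1$. So $M-\cM(T^{-1})$ is diagonal and nonnegative. This proves the claim, and it also shows $M\succeq0$.

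\emph{Step 3: controlling $\mathbf d$.} Let $R=(T+4\sqrt\nu I)^{-1}$, $\mu=\sqrt\nu/2$, and $\mathbf f=(f_1,f_2)=(M+\mu I)^{-1}\mathbf d$. The pair $\mathbf f$ has degree at most $N$. Put $\mathbf f^*=(XD^*f_1,Y^\top D^*f_2)$. Apply~\eqref{eq:D} to each of the four blocks of $R$, using $\norm R\le1/(4\sqrt\nu)$ and $R\preceq T^{-1}$:
\[
R[\mathbf f^*]\le\cM(R)[\mathbf f]+\frac{\sqrt\nu}4\big(\|f_1\|+\|f_2\|\big)^2\le(M+\mu I)[\mathbf f].
\]
On the other hand, $(M+\mu I)[\mathbf f]=\ip{\mathbf f}{\mathbf d}=\ip{\mathbf f^*}{\mathbf w}\le(R[\mathbf f^*]\,R^{-1}[\mathbf w])^{1/2}$. Hence $(M+\mu I)[\mathbf f]\le R^{-1}[\mathbf w]$. In terms of $\mathbf e=\mu\mathbf f$, this reads
\begin{equation}\label{eq:f}
M[\mathbf f]+\frac2{\sqrt\nu}\|\mathbf e\|^2\le T[\mathbf w]+8\sqrt\nu .
\end{equation}

\emph{Step 4: completing the square.} Write $\mathbf p+M\mathbf f=\lambda JK\mathbf p+M(\mathbf f-K\mathbf p)$. Expanding gives
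\[
K[\mathbf p]+M[\mathbf f]-cJ[\mathbf p+M\mathbf f]=(M-cMJM)[\mathbf f-K\mathbf p].
\]
The right side is nonnegative, because the eigenvalues of $M^{1/2}JM^{1/2}$ are $\lambda-h\pm\sqrt Q\le\lambda$. Since $\mathbf g-\mathbf e=\mathbf p+M\mathbf f$ and $c\|\mathbf g\|\le4$,
\[
cJ[\mathbf g]=cJ[\mathbf g-\mathbf e]+2c\ip{J\mathbf g}{\mathbf e}-cJ[\mathbf e]\le K[\mathbf p]+M[\mathbf f]+8\|\mathbf e\|+\|\mathbf e\|^2 .
\]
Combining this with~\eqref{eq:form}, \eqref{eq:sum} and~\eqref{eq:f}, we obtain
\[
2\ip u{Hv}\le2\zeta+4\nu+8\sqrt\nu+8\|\mathbf e\|-\|\mathbf e\|^2/\sqrt\nu\le2\zeta+28\sqrt\nu ,
\]
as required. \qed

\subsection*{Proof of Lemma~\ref{lem:path}}

Note that $s+\omega=h+\lambda r-1-\lambda$ is affine in $(h,r)$. From a point of $\mathcal S$ with $r>\lambda^{-1/2}$, move in the direction $(\lambda,-1)$ until $r=\lambda^{-1/2}$. This keeps $s+\omega$ fixed and increases $h$. The derivative of $Q$ is $\lambda(h-1/r)+h(\lambda-1/r^2)$, which is positive as long as $Q>0$. So $Q$ increases, and the segment stays in $\mathcal S$.

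It now suffices to show that $q(s+\omega)-z^2Q$ is convex on the convex set $\{h\ge\lambda,\ 0<r\le\lambda^{-1/2},\ hr>1\}$. At a point of this set, let $\mu=\lambda r^2\in(0,1]$. Half the second derivative in the direction $(x,r^2y)$ is
\[
(x+\mu y)^2-z^2(x^2+xy-hr\,y^2)\ \ge\ (1-z^2)x^2+(2\mu-z^2)xy+(\mu^2+z^2)y^2 .
\]
The form on the right has positive diagonal entries, and its determinant is $z^2(1+\mu-\mu^2-5z^2/4)\ge0$. \qed

\subsection*{Proof of Lemma~\ref{lem:reduce}}

By restricting to inputs supported on the first coordinates, we may assume $d\le t^{3/2}$ while keeping $d/t\to\infty$. The probability in the lemma does not depend on $d$.

Let $W=S_1^\top S_2$, which has rank at most $t$. Run the procedure on $(XO,O^\top Y)$, where $O$ is a Haar orthogonal matrix. The failure probabilities of the two pairs sum to at most $2/3$. We can therefore fix one $W$ such that, for both pairs,
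\[
\PP_O\big(\|XO(W-I)O^\top Y\|_2\le\eps\big)\ge1/3 .
\]
For either pair, $\varphi(A)=\EE\|XOAO^\top Y\|_2$ is a seminorm that is invariant under orthogonal conjugation. At most $a+b<d$ rows of $O$ are involved, and they have the same law under $SO(d)$. So (F3) applies with $L=2\norm W$, and it gives
\begin{equation}\label{eq:mean}
\varphi(W-I)\le\eps+O\big(\norm W/\sqrt d\big).
\end{equation}

We next bound $\norm W$, assuming $W\ne0$. Let $v$ be a top right singular vector of $W$, and let $E$ be a hyperplane reflection that maps $v$ into $\ker W$. The matrix $A=W-EWE$ has rank at most two, and $Av=Wv$. Moreover $\varphi(A)\le2\varphi(W-I)$.

Write $A=UA_0V^\top$, where $U,V\in\RR^{d\times2}$ have orthonormal columns. Each of $OU$ and $OV$ has the law of an orthonormalized Gaussian matrix. By (F1), with probability tending to one, both singular values of $XOU$ are $(1+o(1))\sqrt{a/d}$, and both singular values of $Y^\top OV$ are $(1+o(1))\sqrt{b/d}$. Thus $\varphi(A)\ge\norm W\sqrt{ab}/(2d)$ for large $t$. It follows that
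\[
\norm W/\sqrt d\le4\sqrt{d/(ab)}\;\varphi(W-I)=o(1)\,\varphi(W-I),
\]
and~\eqref{eq:mean} becomes $\varphi(W-I)\le\eps+o(1)$.

Let $c_t=\tr W/d$. Averaging $W$ over all orthogonal conjugations gives $c_tI$. For the nested pair, convexity then yields $|c_t-1|=\varphi(c_tI-I)\le\eps+o(1)$. Pass to a subsequence with $c_t\to c\ge1-\eps>0$.

For $k\in\{t,t+1\}$, let $\Pi$ be the orthogonal projection onto a $k$-dimensional subspace containing the range of $W$. Averaging $W$ over the orthogonal conjugations that preserve this subspace gives $c_t(d/k)\Pi$. Hence $\varphi(c_t(d/k)\Pi-I)\le\eps+o(1)$ for both pairs. By (F3) with $L=O(d/t)$,
\[
\norm{X\big(c_t(d/k)\,O\Pi O^\top-I\big)Y}\le(\eps+\eps')/2
\]
except with probability $e^{-\Omega(t^2/d)}\le e^{-\Omega(\sqrt t)}$.

Finally, $O\Pi O^\top$ has the law of $\Gamma^\top(\Gamma\Gamma^\top)^{-1}\Gamma$. By (F1), except with probability $e^{-\Omega(t)}$, we have $\|d(\Gamma\Gamma^\top)^{-1}-I\|_2=o(1)$ and $\|\Gamma X^\top\|_2,\norm{\Gamma Y}=O(\sqrt t)$. Replacing $c_t(d/k)O\Pi O^\top$ by $(c/t)\Gamma^\top\Gamma$ therefore changes the error by $o(1)$. \qed

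\subsection*{Proof of Lemma~\ref{lem:cavity}}

Fix one of the pairs and $\eps'\in(\eps,z)$. Let $Z_1,\dots,Z_{t+1}$ be independent copies of $Z$, and define
\[
R=\Big(zI+\cL(J)-\frac ct\sum_iZ_iJZ_i^\top\Big)^{-1}.
\]
Let $R_i$ be the same matrix with the $i$-th term omitted. Each matrix being inverted is $zI$ minus the symmetric dilation of an error matrix from Lemma~\ref{lem:reduce}. By a union bound, with probability tending to one, the eigenvalues of $R$ and of all the $R_i$ lie in $[1/(z+\eps'),1/(z-\eps')]$.

Split $\RR^{a+b}=(\RR^2\otimes\RR^a)\oplus\RR^{b-a}$. Let $B$ range over the span of $0\oplus I$ and the four matrices $(e_ke_l^\top\otimes I_a)\oplus0$, with bounded coefficients. Apply (F2) conditionally on $R_i$, with $x=t^{3/4}$, and use that $R-R_i$ has rank at most two. With probability tending to one, uniformly in $i$,
\begin{equation}\label{eq:hw}
\tfrac1tZ_i^\top BR_iZ_i=\cM(BR)+o(1),\qquad \|Z_i\|_F^2=O(t).
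\end{equation}
For each large $t$, fix an outcome with all these properties. Pass to a subsequence on which $\frac1t\tr(BR)$ converges for the five spanning matrices. Then $\cM(R)$ converges to a symmetric matrix $M$ with $M_{11},M_{22}>0$, and $M_i:=Z_i^\top R_iZ_i/t\to M$ uniformly in $i$.

\emph{The point $(h,r)$.} The resolvent identity gives
\begin{equation}\label{eq:res}
RZ_i(I-cJM_i)=R_iZ_i,\qquad\text{and so}\qquad\big(I+\tfrac ctJZ_i^\top RZ_i\big)(I-cJM_i)=I .
\end{equation}
Thus $(I-cJM_i)^{-1}$ is bounded, and $K=(\lambda J-M)^{-1}$ exists. Since $R_i^{-1}-\frac ctZ_iJZ_i^\top\succ0$, the eigenvalues of $cJM_i$ are less than $1$. In the limit, $M_{12}+\sqrt{M_{11}M_{22}}\le\lambda$, and this inequality is strict because $K$ exists. Set
\[
h=\lambda-M_{12}>0,\qquad r=K_{12}=h/(h^2-M_{11}M_{22})>0 .
\]
Then $hr>1$, $Q=M_{11}M_{22}$, and $K$ has the form~\eqref{eq:K}.

\emph{The equations.} By~\eqref{eq:res}, $cRZ_iJ=R_iZ_i(K+o(1))$. Substitute this into
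\[
I=R(zI+\cL(J))-\frac ct\sum_iRZ_iJZ_i^\top,
\]
multiply on the left by $B$, and take traces. By~\eqref{eq:hw} and $\tr(\cM(BR)K)=\frac1t\tr(BR\cL(K))$,
\begin{equation}\label{eq:dyson}
\tfrac1t\tr\big(B(RT-I)\big)\to0,\qquad
T=zI+\cL(J-K)=\begin{pmatrix}xI&(1-r)XY\\(1-r)(XY)^\top&yI\end{pmatrix},
\end{equation}
where now $x=z-s/M_{11}$ and $y=z-s/M_{22}$.

For the orthogonal pair $XY=0$. So $M_{12}=0$, $h=\lambda$ and $\omega=0$, and~\eqref{eq:dyson} gives $xM_{11}=\alpha$ and $yM_{22}=\beta$.

For the nested pair, $T=(T_0\otimes I_a)\oplus yI$ with $T_0=\left(\begin{smallmatrix}x&1-r\\1-r&y\end{smallmatrix}\right)$. Let $M_0$ be the limit of $1/t$ times the partial trace, over $\RR^a$, of the leading $2a\times2a$ block of $R$. It is positive definite, and~\eqref{eq:dyson} gives $M_0T_0=\alpha I$. Hence $T_0\succ0$. Using also $B=0\oplus I$, we find
\[
M=\alpha T_0^{-1}+\diag\big(0,(\beta-\alpha)/y\big).
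\]
Let $\tau'=(1-r)^2/(xy)\in[0,1)$. The off-diagonal entry gives $\omega=-(1-r)M_{12}=\alpha\tau'/(1-\tau')\ge0$. The diagonal entries give
\begin{equation}\label{eq:diag}
xM_{11}=\alpha+\omega,\qquad yM_{22}=\beta+\omega .
\end{equation}
So $xy=q(\omega)/Q$, and therefore $\tau=\tau'=\omega/(\alpha+\omega)$.

Equations~\eqref{eq:diag} thus hold for both pairs. They say that $zM_{11}=\alpha+s+\omega$ and $zM_{22}=\beta+s+\omega$. Multiplying them gives $z^2Q=q(s+\omega)$, that is, $\zeta=z$. \qed

\end{document}
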